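# Convergence and Cycles under Repeated Cloning of a Mixed-Skill Population

Claude

*Autonomous unpublished manuscript*

## Abstract

DiL-piKL models players who share an anchor policy cloned from human play, and who differ in the strength λ with which they are tied to it. We ask what happens when each generation's anchor is cloned from the play of the previous generation. With a single λ, this process converges to a Nash equilibrium in every two-player zero-sum game. We show that mixing skill levels can destroy this guarantee. For every finite distribution of λ, and every weighting of the cloning data that includes the strongest players, we give a one-step condition that is necessary and sufficient for convergence in all such games. When the condition fails for plain cloning, some game has an attracting cycle. This happens for the type distributions of the Diplomacy agent Diplodocus. Weighting each player's data by $\lambda^\alpha$ guarantees convergence for every population exactly when $\alpha\ge1$, so the safe rules in this family favor the weaker players.

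## 1 Introduction

A two-player zero-sum (2p0s) game can be solved by repeatedly computing an equilibrium regularized toward an anchor policy and then moving the anchor to that equilibrium (Eckstein, 1993; Perolat et al., 2021). This procedure has been used for Stratego (Perolat et al., 2022) and for language model alignment (Liu et al., 2024). It also suggests how a community might learn a game: each generation imitates the last and improves a little on what it sees. However, the guarantee assumes that everyone in a given role improves in the same way, whereas real communities contain both beginners and experts.

Bakhtin et al. (2022) introduced DiL-piKL to model such a community. Each player draws a regularization strength λ from a distribution, and all players share a fixed anchor obtained by behavioral cloning. Human play is thus both the source of the anchor and the thing being predicted. If the predicted play supplies the next anchor, does the community approach equilibrium? Does it matter whose games are cloned?

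In this work we answer both questions for matrix games. We call the process **re-cloning**. In symmetric games, provided the strongest players are among those cloned, it always converges if and only if an action that beats the population average can never lose probability in one round of cloning. Plain cloning can violate this condition, although each type on its own satisfies it. We show how to turn any single violation into a zero-sum game with a periodic orbit, and for plain cloning we make that orbit attracting.

## 2 Background and Prior Work

### 2.1 Zero-sum games

We treat two settings together. In the **two-player setting**, the player set is $I=\{1,2\}$ and $-i$ is the opponent of $i$. In the **symmetric setting**, one population plays against itself, so $I=\{1\}$ and $-1=1$. In both, a *game* is a family of real matrices with $A_{-i}=-A_i^\top$. Player $i$'s payoff vector against $x_{-i}$ is $A_ix_{-i}$.

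Every game has a *strictly complementary* Nash equilibrium, in which each unused action earns strictly less than the player's value (Goldman & Tucker, 1956; Tucker, 1956).

### 2.2 piKL and DiL-piKL

Let β be a distribution with finite support $\Lambda\subset(0,\infty)$, the same for each player. We index types by $b=1/\lambda$, so that larger $b$ means stronger play. Given an anchor τ and a payoff vector $q$, type $b$ and the population play

$$\pi_b(a)=\frac{\tau(a)e^{bq(a)}}{Z_b},\qquad Z_b=\sum_a\tau(a)e^{bq(a)},\qquad x=\mathbb E_\beta[\pi_b].\tag{1}$$

The regularized Bayes–Nash equilibrium solves (1) for each player with $q_i=A_ix_{-i}$. It is the unique saddle point of a strictly concave–convex function, and it is the equilibrium that DiL-piKL computes (Bakhtin et al., 2022). A single type gives piKL (Jacob et al., 2022). A uniform anchor gives heterogeneous quantal response equilibrium (Rogers et al., 2009; Golman, 2011).

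### 2.3 Moving the anchor

With one type, resetting the anchor to the equilibrium is the Bregman proximal point method (Eckstein, 1993). The closest results to ours are the convergence theorems for this scheme and its variants by Perolat et al. (2021), Abe et al. (2024), Liu et al. (2024) and Yu et al. (2025). Between them they cover sequential games, other divergences and inexact solves. They do not treat an anchor that mixes the policies of several types.

Other learning rules are known to fail in zero-sum games (Hofbauer & Sandholm, 2009; Bailey & Piliouras, 2018). The failure studied here arises from mixing rules that each converge at every step size.

Our convergence proof combines the usual KL potential with a Jensen argument for convex growth rates, as in Hofbauer & Weibull (1996). Our counterexamples specify a cycle first and then interpolate an instance, a strategy used in optimization by Goujaud et al. (2023).

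## 3 Re-cloned DiL-piKL

Let ν be the distribution of types in the cloning data, finitely supported in $(0,\infty)$. Exact behavioral cloning minimizes cross-entropy and therefore returns

$$\tau^+=\mathbb E_\nu[\pi_b].\tag{2}$$

Re-cloning starts from full-support anchors. Each generation plays the exact regularized equilibrium, after which each $\tau_i$ is replaced by $\tau_i^+$. We write

$$\bar b=\mathbb E_\beta[b],\qquad c=\mathbb E_\nu[b],\qquad B=1/\min\Lambda .$$

We call ν a **filter** if it is supported on the types of β and gives positive weight to the strongest type $B$. Examples are plain cloning ($\nu=\beta$), any positive reweighting, and keeping only a top fraction of the players.

### 3.1 The growth test

For any full-support anchor τ and any payoff vector $q$, define the advantage and the growth of an action by

$$\operatorname{adv}(a)=q(a)-\langle x,q\rangle,\qquad \operatorname{gr}(a)=\log\frac{\tau^+(a)}{\tau(a)}.$$

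**Definition.** The pair $(\beta,\nu)$ passes the **growth test** if, for all finite action sets, full-support anchors $\tau_i$, payoff vectors $q_i$ and actions $a_i$,

$$\sum_{i\in I}\operatorname{adv}_i(a_i)>0\quad\Longrightarrow\quad\sum_{i\in I}\operatorname{gr}_i(a_i)\ge0 .$$

The test concerns one application of (1) and (2). It involves no game and no equilibrium.

### 3.2 Theoretical Properties of Re-cloning

All results hold in both settings. The proofs are in the appendices.

**Theorem 1 (Characterization).**

(a) *If $(\beta,\nu)$ passes the growth test, then in every game and from every full-support start, the anchors and the population policies converge to one Nash equilibrium.*

(b) *If ν is a filter and $(\beta,\nu)$ fails the test, then re-cloning has a nonconstant periodic orbit in some game.*

An unstable periodic orbit might never be observed. For plain cloning and many other filters, the failure is robust.

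**Theorem 2 (Attracting cycles).** *In Theorem 1(b), suppose that ν has at least two types and $c<2\bar b$. Then the orbit can be chosen to attract an open set of initial anchors, and to persist under all small zero-sum perturbations of the game. Both conditions are automatic when $\nu=\beta$.*

The test can often be decided directly from the two distributions.

**Theorem 3 (Explicit criteria).**

(a) *The test is passed if $\mathbb E_\nu(b-t)_+\le c\,\mathbb P_\beta(b>t)$ for all $t\ge0$.*

(b) *If ν is the single type $\lambda_*$, the test is passed if and only if $\lambda_*\ge\max_{\ell>0}\ell\,\mathbb P_\beta(\lambda\ge\ell)$.*

(c) *The test is failed if $c\,\lambda_{\max}\,\beta(\lambda_{\max})>e$, where $\lambda_{\max}=\max\Lambda$.*

For $\nu=\beta$, condition (a) says that $1/\lambda$ is "new better than used in expectation" (Barlow & Proschan, 1975). Near an equilibrium, only the two means matter.

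**Proposition 1 (Local stability).** *Suppose a game with at least two actions per player has a unique Nash equilibrium, which is fully mixed. It is locally attracting if $c<2\bar b$ and repelling if $c>2\bar b$.*

The usual proximal argument also bounds the regret against arbitrary payoff sequences. The growth test certifies convergence in cases where no such bound exists.

**Proposition 2 (Convergence with linear regret).** *Fix $B>2$. Let $\nu=\beta$ put mass $1-s$ on $b=1$ and mass $s$ on $b=B$. For all small $s>0$, the growth test is passed. Yet for some initial anchor and periodic payoff sequence, the cumulative advantage of a fixed action under (1)–(2) grows linearly.*

## 4 Comparison of Cloning Rules

We apply these results to the three type sets of Bakhtin et al. (2022), each with equal weights.

| Types Λ | Use in Diplodocus | $\bar b\,\lambda_{\max}\beta(\lambda_{\max})$ |
|---|---|---|
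| $\{10^{-2},10^{-1}\}$ | training (High) | 2.75 |
| $\{10^{-4},10^{-1}\}$ | training (Low) | 250.25 |
| $\{10^{-4},10^{-3},10^{-2},10^{-1}\}$ | test-time search | ≈ 69.4 |

**Cloning everyone.** Each entry exceeds $e$. For each distribution, plain re-cloning therefore has an attracting cycle in some symmetric zero-sum game. For two equally likely types, Theorem 3 gives convergence when their ratio is at most 3 and failure when it is at least 10.

**Cloning the best players.** Bakhtin et al. train their anchor on the top half of rated players. Model this by keeping the fraction $p$ of the population with the largest $b$. If $p\ge1/2$, then $2\beta-\nu$ is a probability measure, so $c<2\bar b$. If $p<1/2$, a population with mass $p$ at a large $B$ and the rest at $b=1$ has $c>2\bar b$. Thus one half is exactly the most selective cutoff that is locally stable for every population. It is not globally safe: since $c\ge\bar b$, all three distributions still fail the test.

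**Cloning the agent.** At test time Diplodocus plays $\lambda_*=10^{-4}$ against the third distribution, for which the threshold in Theorem 3(b) is $0.025$. Cloning this policy gives $c=10^4>2\bar b=5555$, so even the equilibrium of rock–paper–scissors is repelling.

**Weighting by regularization.** One family of rules has a sharp guarantee that needs no knowledge of β.

**Corollary 1.** *The rule $\nu(\lambda)\propto\lambda^\alpha\beta(\lambda)$ converges for every β, game and full-support start if and only if $\alpha\ge1$.*

## 5 Discussion

Whether repeated imitation approaches equilibrium depends on the spread of skill and on whose games are kept. Local analysis does not settle the matter, because plain cloning always satisfies $c<2\bar b$ and can still be trapped in a cycle.

Our counterexamples are worst-case. Their payoffs are large relative to λ, and those of Theorem 2 have many actions. They make no prediction about Diplomacy, or about Diplodocus, whose anchor is fixed. We do not have a closed form for the growth test for general ν, and we leave open whether it remains necessary when the strongest players are excluded from the data.

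## References

- K. Abe, K. Ariu, M. Sakamoto, A. Iwasaki. Adaptively perturbed mirror descent for learning in games. ICML, 2024.
- J. Bailey, G. Piliouras. Multiplicative weights update in zero-sum games. EC, 2018.
- A. Bakhtin et al. Mastering the game of no-press Diplomacy via human-regularized reinforcement learning and planning. arXiv:2210.05492, 2022.
- R. Barlow, F. Proschan. *Statistical Theory of Reliability and Life Testing.* 1975.
- J. Eckstein. Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming. *Math. Oper. Res.*, 1993.
- A. Goldman, A. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, 1956.
- R. Golman. Quantal response equilibria with heterogeneous agents. *J. Econ. Theory*, 2011.
- B. Goujaud, A. Dieuleveut, A. Taylor. Counter-examples in first-order optimization: a constructive approach. *IEEE Control Syst. Lett.*, 2023.
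- J. Hofbauer, W. Sandholm. Stable games and their dynamics. *J. Econ. Theory*, 2009.
- J. Hofbauer, J. Weibull. Evolutionary selection against dominated strategies. *J. Econ. Theory*, 1996.
- A. P. Jacob et al. Modeling strong and human-like gameplay with KL-regularized search. ICML, 2022.
- Y. Liu et al. COMAL: a convergent meta-algorithm for aligning LLMs with general preferences. arXiv:2410.23223, 2024.
- J. Perolat et al. From Poincaré recurrence to convergence in imperfect information games. ICML, 2021.
- J. Perolat et al. Mastering the game of Stratego with model-free multiagent reinforcement learning. *Science*, 2022.
- B. Rogers, T. Palfrey, C. Camerer. Heterogeneous quantal response equilibrium and cognitive hierarchies. *J. Econ. Theory*, 2009.
- A. Tucker. Dual systems of homogeneous linear relations. In *Linear Inequalities and Related Systems*, 1956.
- E. Yu et al. NashPG: a policy gradient method with iteratively refined regularization for finding Nash equilibria. arXiv:2510.18183, 2025.

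## A Convergence Analysis

For a pair $(\tau,q)$, put

$$\psi(b)=\log Z_b,\qquad m=\langle x,q\rangle=\mathbb E_\beta\psi'(b),\qquad \Phi(z)=\log\mathbb E_\nu\big[e^{bz}/Z_b\big].$$

Then $\operatorname{gr}(a)=\Phi(q(a))$, and $\psi''(b)$ is the variance of $q$ under $\pi_b$. The function Φ is strictly increasing and convex. It is strictly convex unless ν is a point mass. Let

$$h(t)=c\,\mathbb P_\beta(b>t)-\mathbb E_\nu(b-t)_+ .$$

We have $\partial\pi_b/\partial q=b(\operatorname{diag}\pi_b-\pi_b\pi_b^\top)$. So for full-support τ, both $\partial x/\partial q$ and $\partial\tau^+/\partial q$ vanish on constants and are positive definite on vectors that sum to zero.

**Lemma 1.**

1. *The growth test holds if and only if $\sum_i\Phi_i(z_i)\ge0$ for all anchors, payoffs and reals $z_i$ with $\sum_i(z_i-m_i)\ge0$. Here anchors may have zero entries.*
2. *$\Phi(z)\ge c(z-m)+\int_0^\infty h\psi''$, with equality if $bz-\psi(b)$ is constant on the support of ν.*
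3. *If $h(t)<0$ for some $t\ge0$, then $\int_0^\infty h\psi''<0$ for some $(\tau,q)$.*
4. *For τ in a compact subset of the open simplex and $\|\tau'-\tau\|\le\eta$ small, some $q=O(\eta)$ gives $\tau^+=\tau'$ and $\operatorname{gr}(a)=c\operatorname{adv}(a)+O(\eta^2)$.*

*Proof.* (1) For one direction, take $z_i=q_i(a_i)$. For the other, adjoin an action with payoff $z_i+\eta$ and mass ε, and let $\varepsilon\to0$ and then $\eta\to0$. Actions of mass zero affect neither Φ nor $m$.

(2) Jensen's inequality gives $\Phi(z)\ge cz-\mathbb E_\nu\psi(b)$, with the stated equality case. Now substitute

$$\psi(b)=b\psi'(0)+\int_0^\infty(b-t)_+\psi''(t)\,dt,\qquad m=\psi'(0)+\int_0^\infty\mathbb P_\beta(b>t)\psi''(t)\,dt .$$

(3) The function $h$ is bounded and right-continuous with finitely many jumps, so it is negative at a continuity point $t_0>0$. Take two actions with payoffs $0,R$ and anchor proportional to $(1,e^{-Rt_0})$. Then $\psi''/R$ is a logistic density that concentrates at $t_0$ as $R\to\infty$.

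(4) Apply the implicit function theorem at $q=0$. Both $\operatorname{gr}(a)$ and $c\operatorname{adv}(a)$ equal $c(q(a)-\langle\tau,q\rangle)+O(\|q\|^2)$. ∎

### A.1 Explicit criteria

**Proof of Theorem 3.** Part (a) assumes $h\ge0$, so it follows from Lemma 1(1,2).

For (b), Lemma 1(2) is an equality. If $h$ is negative somewhere, Lemma 1(3) gives an instance with $\Phi(m)<0$, and using it for every player violates the test. So the test is equivalent to $h\ge0$. This reads $\mathbb P_\beta(b\le t)\le t/c$ for all $t>0$. Substitute $\ell=1/t$.

For (c), give mass $1-\varepsilon$ to payoff $0$ and mass ε to payoff $-y$. Expanding in ε,

$$\Phi(m)=\varepsilon\big(1-\mathbb E_\nu e^{-by}-cy\,\mathbb E_\beta e^{-by}\big)+O(\varepsilon^2).$$

At $y=\lambda_{\max}$ we have $\mathbb E_\beta e^{-by}\ge\beta(\lambda_{\max})/e$. Hence $\Phi(m)<0$ for small ε. ∎

**Proof of Corollary 1** (using Theorem 1). If $\alpha\ge1$, then $b^{1-\alpha}$ is nonincreasing, so

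$$\frac{\mathbb E_\nu(b-t)_+}{c}\le\frac{\mathbb E_\beta[b^{1-\alpha}\mathbf 1\{b>t\}]}{\mathbb E_\beta[b^{1-\alpha}]}\le\mathbb P_\beta(b>t).$$

Thus Theorem 3(a) applies. If $\alpha<1$, let $b$ be uniform on $\{1,B\}$. Then $c=(1+B^{1-\alpha})/(1+B^{-\alpha})\to\infty$ as $B\to\infty$, so Theorem 3(c) applies. ∎

### A.2 Last-iterate convergence

**Proof of Theorem 1(a).** Let $x^*$ be any Nash equilibrium, with values $v_i$. Put $\Psi(\tau)=\sum_iD_{\rm KL}(x_i^*\|\tau_i)$. In each generation, the numbers $z_i=\langle x_i^*,q_i\rangle$ satisfy

$$\sum_iz_i=\sum_i\langle x_i,\,v_i\mathbf 1-A_ix^*_{-i}\rangle\ge0=\sum_im_i.\tag{3}$$

By convexity and Lemma 1(1),

$$\Psi(\tau)-\Psi(\tau^+)=\sum_i\sum_ax_i^*(a)\,\Phi_i(q_i(a))\ge\sum_i\Phi_i(z_i)\ge0.\tag{4}$$

Now choose $x^*$ strictly complementary, with supports $S_i$. Let $(\tau,x)$ be a limit point of the anchors and populations $(\tau^k,x^k)$. The equilibrium equations hold at this point by continuity. Since $\Psi(\tau^k)$ decreases to a finite limit, $\tau_i$ is positive on $S_i$ and both inequalities in (4) are equalities there.

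Strict monotonicity of $\Phi_i$ and Lemma 1(1) force $\sum_iz_i=0$. By (3), $x_i$ is supported in $S_i$. Hence $x_i$ and $\tau_i$ both have support $S_i$.

Next, $q_i$ is constant on $S_i$. If ν has two or more types, this follows from strict convexity. If ν is a point mass, then $0=\sum_i\Phi_i(z_i)=\sum_i\int h\psi_i''$. Here $h\ge0$ by the proof of Theorem 3(b), and $h(t)=t$ near zero, so the variances $\psi_i''$ vanish.

It follows that $x=\tau$. The constant value of $q_i$ on $S_i$ is $\langle x_i^*,A_i\tau_{-i}\rangle=-v_{-i}=v_i$. By strict complementarity, $x^*+\varepsilon(\tau-x^*)$ is a Nash equilibrium for small $\varepsilon>0$. Applying (4) to it and to $x^*$ shows that $\sum_i\langle\tau_i,\log\tau_i^k\rangle$ converges. Thus $\sum_iD_{\rm KL}(\tau_i\|\tau_i^k)$ converges. Its limit is zero along a subsequence, so $\tau^k\to\tau$. Every limit point has $x=\tau$, so also $x^k\to\tau$.

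Finally, if $q_i(a)>v_i$ for some action, its growth would tend to $\log\mathbb E_\nu e^{b(q_i(a)-v_i)}>0$. This is impossible for a positive sequence bounded by one. Hence τ is a Nash equilibrium. ∎

### A.3 Local stability and regret

**Proof of Proposition 1.** Stack the players, so that the game is one skew-symmetric matrix $A$. Let $H$ have diagonal blocks $\operatorname{diag}x_i^*-x_i^*x_i^{*\top}$. First variations at the fixed point $x^*$ satisfy

$$\dot x=\dot\tau+\bar b\,HA\dot x,\qquad\dot\tau^+=\dot\tau+c\,HA\dot x .$$

On the tangent space, $HA$ is skew for the inner product $H^{-1}$. It is invertible, since a kernel vector would give a segment of equilibria. Each eigenvalue $\mathrm i\omega\ne0$ yields the multiplier $(1+\mathrm i(c-\bar b)\omega)/(1-\mathrm i\bar b\omega)$, as in the classical θ-method. Its modulus is below one if $c<2\bar b$ and above one if $c>2\bar b$. ∎

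**Proof of Proposition 2.** Let $D=B-1$ and $s\le1/2$. For each player, let $X$ be the payoff centered under the policy of type $b=1$, and let $F(t)=\log\mathbb E e^{tX}$ under that policy. Put

$$u=F(-1)\ge0,\qquad\Delta=F'(D)\ge0,\qquad\kappa=F(D)\in[0,D\Delta].$$

Let $g(y)=\log(1-s+se^y)$. An action with advantage $z$ has $X=z+s\Delta$, and its growth is

$$u+s\Delta+z+g\big(D(z+s\Delta)-\kappa\big).$$

The function $g$ is convex and increasing, and $g(-\kappa)\ge-s\min(\kappa,2)$. Writing bars for averages over players, the test therefore follows from $\bar u/s+\bar\Delta\ge\min(\bar\kappa,2)$.

We may assume the left side is below 2, so each player has $u<2$ and $\Delta<4$. Comparing the behavior at $0$ and at $\pm\infty$ gives a constant $C_D$ such that, for all real $X$,

$$e^{DX}-1-DX\le C_D(e^{-X}-1+X)+e^{-4D}X(e^{DX}-1).$$

Taking expectations,

$$\kappa\le e^\kappa-1\le C_D(e^u-1)+e^{\kappa-4D}\Delta\le e^2C_Du+\Delta .$$

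So the test holds once $s\le e^{-2}/C_D$.

For the regret, note that $h(1)=s(c-D)<0$ for small $s$. Take the instance of Lemma 1(3), and choose $z$ with $z-\psi(1)=Bz-\psi(B)$. Equality in Lemma 1(2) gives $\Phi(z)<c(z-m)$. After adjoining a sufficiently rare action $a$ with payoff $z$, we have $\operatorname{gr}(a)<c\operatorname{adv}(a)$. Return from $\tau^+$ to τ along a segment in $K$ steps, using Lemma 1(4). The total growth of $a$ is zero, and the errors on the return path sum to $O(1/K)$. Its total advantage over the period is therefore positive for large $K$. ∎

## B Construction of Cycles

Throughout this appendix, ν is a filter and the growth test fails.

### B.1 Cloning a single type

**Proof of Theorem 1(b) when ν is the point mass at $B$.** Put $\theta=b/B\in(0,1]$. By Theorem 3(b), there is a non-atom $u_1\in(0,1)$ with $\mathbb P_\beta(\theta\le u_1)>u_1$. Fix $0<u_0<\min\theta$.

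Consider rock–paper–scissors on $\mathbb Z_3$, with $(Ax)_a=(R/B)(x_{a-1}-x_{a+1})$. In the two-player setting, give both players this matrix and the same anchor. Given $x$, take $\tau_a\propto e^{-Rx_{a-1}}$. Against $x$, type θ plays proportionally to $e^{-Rk_a}$, where

$$k_a=(1-\theta)x_{a-1}+\theta x_{a+1}.$$

Let $T_R(x)$ be the β-average of these policies. If $T_R(x)=x$, then $x$ is the equilibrium for τ, and $\tau^+_a\propto e^{-Rx_{a+1}}$ is a cyclic shift of τ. A nonuniform fixed point therefore gives an orbit of period three.

At $x=(u,1-u,0)$, we have $k_0<k_1$ exactly when $\theta<u$. The difference $k_2-\min(k_0,k_1)$ is affine in θ on $[0,u]$ and on $[u,1]$. Its values at $0,u,1$ are $1-u$, $1-3u+3u^2$ and $u$, all positive.

Take the rectangle $x_0\in[u_0,u_1]$, $x_2\in[0,\eta]$, with $\eta<1/3$ small. For large $R$, we have $0<T_R(x)_2<\eta$ throughout. Also, $T_R(x)_0-x_0$ is negative at $x_0=u_0$ and positive at $x_0=u_1$. The Poincaré–Miranda theorem gives a fixed point in the rectangle, and it is nonuniform. ∎

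From now on, ν has a smallest type $b_0<B$.

### B.2 Loops

A **loop** is a family of full-support anchors and payoff vectors $(\tau_i^k,q_i^k)$, $k\in\mathbb Z_N$, with $\tau_i^{k+1}=(\tau_i^k)^+$. The payoffs need not come from a game. The **defect** of the loop is

$$\Sigma^i_{jk}=\langle x_i^j,q_i^k\rangle+\langle x_{-i}^k,q_{-i}^j\rangle=\Sigma^{-i}_{kj}.$$

**Lemma 2.** *Suppose a loop has zero defect and each player's populations $x_i^k$ are linearly independent. Then it is a re-cloning orbit of some game.*

*Proof.* Let $X_i$ and $Q_i$ have columns $x_i^k$ and $q_i^k$, and let $X_i^\dagger$ be a left inverse of $X_i$. Zero defect means $X_i^\top Q_i=-Q_{-i}^\top X_{-i}$. Consequently

$$A_i=Q_iX_{-i}^\dagger-(Q_{-i}X_i^\dagger)^\top-(X_i^\dagger)^\top X_i^\top Q_iX_{-i}^\dagger$$

satisfies $A_iX_{-i}=Q_i$ and $A_{-i}=-A_i^\top$. Uniqueness of the regularized equilibrium completes the proof. ∎

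**Lemma 3.** *For every large even $K$, there are constants $0<\gamma\le C$ and $w$, with $w+1$ a power of two, such that the following holds. For every large odd $n$, there is a loop of length $N=n(K+1)$ with*

$$\Sigma^i_{kk}=0,\qquad|\Sigma^i_{jk}|\le C,\qquad\Sigma^i_{jk}\ge\gamma\ \text{ if the cyclic distance from $j$ to $k$ exceeds }w .$$

*All players have the same even number of actions.*

*Proof.* Take anchors $\sigma_i$, payoffs $r_i$ and actions $a_i$ that violate the test. By splitting actions into copies, assume a common action set Ω of even size. Choose full-support $\rho_i\notin\{\sigma_i,\sigma_i^+\}$ so close to the point mass at $a_i$ that

$$\sum_i\mathbb E_{\rho_i}\operatorname{adv}_i>0,\qquad d:=\sum_i\big[D_{\rm KL}(\rho_i\|\sigma_i^+)-D_{\rm KL}(\rho_i\|\sigma_i)\big]>0 .$$

On the open simplex over $\Omega^2$, consider $D_{\rm KL}(\rho_i^{\otimes2}\|\cdot)$. Along each ray from $\rho_i^{\otimes2}$ it increases from $0$ to $\infty$, with positive derivative away from the center. Its value and the direction of the ray are thus smooth coordinates on the punctured simplex. The sphere of directions is connected. So there is a smooth path $p_i(t)$, $t\in[0,1]$, from $\sigma_i^+\otimes\rho_i$ to $\rho_i\otimes\sigma_i$ along which this divergence is affine in $t$.

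Define an *epoch* of $K+1$ steps on $\Omega^2$. The first step applies $r_i$ to the first coordinate, taking $\sigma_i\otimes\rho_i$ to $p_i(0)$. The other steps pass through $p_i(1/K),\dots,p_i(1)$, using Lemma 1(4). In each of these,

$$\sum_i\mathbb E_{\rho_i^{\otimes2}}\operatorname{adv}_i=\frac d{cK}+O(K^{-2})>0 .$$

The sum is positive in the first step as well. Adding constants to the payoffs, we can therefore arrange that in every step

$$\sum_i\langle x_i,q_i\rangle=0,\qquad\langle\rho_i^{\otimes2},q_i\rangle>0\ \text{ for each }i.\tag{5}$$

Now use the action set $\Omega^n$. Run epoch $l\in\mathbb Z_n$ on coordinates $l$ and $l+1$, which we call *active*. Payoffs ignore the other coordinates, so these remain independent with law $\rho_i$ under every type. Each epoch ends where the next begins, which gives a loop.

Choose $w\ge2(K+1)$ with $w+1$ a power of two. Times $j,k$ at distance greater than $w$ have disjoint active coordinates, so $\langle x_i^j,q_i^k\rangle=\langle\rho_i^{\otimes2},q_i^k\rangle$. The bounds now follow from (5), with constants that depend only on the epoch. ∎

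### B.3 From a loop to a game

**Proof of Theorem 1(b) when $b_0<B$.** Mark the data of Lemma 3 with bars, and call its actions *main*. Fix $n$ and then $S$ so that

$$\Gamma_0:=b_0(N-2w-1)\gamma/4-3wBC>0,\qquad(B-b_0)S>3b_0CN .$$

Give each player $N$ further actions $t_j$, called *tags*. Tag $t_j$ will have population share δ at time $j$ and negligible share at other times. Its payoff at time $k$ can then cancel the single defect $\Sigma_{jk}$. Most of these corrections are negative. The tag recovers the lost probability because large positive payoffs compound at rate $B$, while large negative payoffs compound only at rate $b_0$.

We apply Brouwer's theorem to the following parameters, which range over a compact convex set:

- $\varepsilon^k_{i,b}\in[0,\eta]$, a guess for the total probability that type $b$ puts on tags at time $k$;
- $E^i_{jk}=E^{-i}_{kj}$ for $j\ne k$, within $\gamma/2$ of $\bar\Sigma^i_{jk}$, a guess for the defect to cancel;
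- $s^i_j\in[0,S]$, used to make each tag's probability periodic.

We fix η small and then let $\delta\to0$. All estimates are uniform in the parameters. We omit $i$ where possible.

*Main actions.* By the implicit function theorem, there are continuous $r^k(\varepsilon)$ with $r^k(0)=\bar q^k$ and

$$\mathbb E_\nu\big[(1-\varepsilon_b^k)\,\pi_b(\bar\tau^k,r^k)\big]=(1-\mathbb E_\nu\varepsilon^k_b)\,\bar\tau^{k+1}.$$

On main actions, set $q^k=r^k$ and $\tau^k=(1-\mathbb E_\nu\varepsilon_b^{k-1})\bar\tau^k$. Define provisional normalizers

$$Z_b^k=\frac1{1-\varepsilon_b^k}\sum_{a\text{ main}}\tau^k(a)e^{bq^k(a)} .$$

They are bounded above and away from zero. Use them in the formulas for $\pi^k_b$, $x^k$ and $\Phi^k$. Then $\pi_b^k$ has mass $1-\varepsilon_b^k$ on the main actions, and (2) holds on those actions.

*Tag payoffs.* Let $\chi_{jk}$ be $1$ for $k=j-w,\dots,j-1$, be $-1$ for $k=j+1,\dots,j+w$, and be $0$ otherwise. For $k\ne j$, put

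$$P^i_{jk}=-\tfrac12E^i_{jk}+2C\chi_{jk}+s_j^i\mathbf 1\{k=j-1\}-s_k^{-i}\mathbf 1\{k=j+1\}.$$

Then $P^i_{jk}+P^{-i}_{kj}=-E^i_{jk}$. We have $P_{jk}\ge C$ when $\chi_{jk}=1$, and $P_{jk}\le-\gamma/4$ otherwise. Set $q^k(t_j)=P_{jk}/\delta$ for $k\ne j$, and $q^j(t_j)=L:=\log^2(1/\delta)$.

*Tag probabilities.* Choose $\tau^j(t_j)$ so that $x^j(t_j)=\delta$. Then $\tau^j(t_j)=O(\delta e^{-BL})=o(\delta^2)$. Determine the other values from

$$\tau^{k+1}(t_j)=\tau^k(t_j)\exp\Phi^k(q^k(t_j)),\tag{6}$$

imposed for every $k$ except $j-w-1$.

At the $w$ times before $j$, the anchor probability increases to $\tau^j(t_j)$. At those times $\pi^k_b(t_j)=O(\tau^{k+1}(t_j))$, because the payoff is positive and ν gives weight to $B$. At time $j+1$, the anchor probability is $O(\delta)$. From then through time $j-w-1$, it decreases and every $\pi_b^k(t_j)$ is exponentially small in $1/\delta$. Hence

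$$\pi_B^j(t_j)=O(\delta),\qquad\pi_b^j(t_j)=o(\delta)\ \ (b<B),\qquad\pi_b^k(t_j)=o(\delta^2)\ \ (k\ne j).\tag{7}$$

So the tags contribute $P_{jk}+o(1)$ to $\langle x^j,q^k\rangle$ if $j\neq k$, and $o(1)$ if $j=k$.

*The fixed point.* Let Σ be the defect of the provisional data. Define a continuous map by

$$\hat\varepsilon_b^k=\sum_j\pi_b^k(t_j),\qquad\hat E_{jk}=E_{jk}+\Sigma_{jk}-\tfrac12(\Sigma_{jj}+\Sigma_{kk}),\qquad\hat s_j=s_j-\frac\delta B\sum_k\Phi^k(q^k(t_j)).$$

By (7), $0\le\hat\varepsilon=O(\delta)$. The tags cancel the term $E_{jk}$ up to $o(1)$, so $\hat E$ is within $\gamma/2$ of $\bar\Sigma$ for small η and δ. It also has the required symmetry.

To bound $\hat s$, let $\varphi(p)=Bp$ for $p\ge0$ and $\varphi(p)=b_0p$ for $p\le0$. Then $\delta\,\Phi^k(p/\delta)\to\varphi(p)$ uniformly, and $\delta\,\Phi^j(L)\to0$. Since the signs of the $P_{jk}$ are fixed,

$$\sum_{k\ne j}\varphi(P^i_{jk})=Bs_j^i-b_0s_{j+1}^{-i}-\Gamma_j^i(E),\qquad\Gamma_0\le\Gamma^i_j(E)\le3b_0CN .$$

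Thus $\hat s_j^i=(b_0s_{j+1}^{-i}+\Gamma^i_j(E))/B+o(1)$ lies in $(0,S)$. Brouwer's theorem gives a fixed point.

At this point, $\hat\varepsilon=\varepsilon$ says that the provisional normalizers are the true ones. The equation $\hat s=s$ supplies the omitted case of (6). So (2) holds on all actions, each anchor sums to one, and we have a nonconstant loop.

The equation $\hat E=E$ says that $\Sigma_{jk}=(\Sigma_{jj}+\Sigma_{kk})/2$. Subtracting $\Sigma_{kk}/2$ from all payoffs at time $k$ changes no policy and makes the defect zero. Finally, by (7) the matrix $(x^k(t_j))_{j,k}$ equals $\delta\,\mathrm{Id}+o(\delta^2)$, so the populations are linearly independent. Lemma 2 applies. ∎

### B.4 Making the cycle attracting

We use the linearization of (1)–(2). Let ℓ be a variation of $\log\tau$, let $\dot q$ be a variation of $q$, and put $\zeta_b=\langle\pi_b,\ell+b\dot q\rangle$. Then

$$\frac{\dot x(a)}{x(a)}=\mathbb E_\beta[\ell(a)+b\dot q(a)-\zeta_b\mid a],\qquad\ell^+(a)=\mathbb E_\nu[\ell(a)+b\dot q(a)-\zeta_b\mid a].\tag{8}$$

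Conditioning on $a$ means reweighting the types by $\pi_b(a)$. Both ℓ and $\dot q$ matter only modulo constants.

Consider the loop of Lemma 3 at time $j$, with $\ell=f$. Let $\mathcal L_jf$ be the payoff variation that makes $\dot x=0$, which is unique modulo constants. Let $\mathcal Z_jf$ be the resulting $\ell^+$.

**Lemma 4.** *If $c<2\bar b$ and $K$ is large, then $\mathcal Z_{N-1}\cdots\mathcal Z_0$ has spectral radius below one, for every $n$.*

*Proof.* Measure variations by their standard deviation under the current anchor. Write $f=f_0+f_1$, where $f_0$ is the conditional mean given the two active coordinates. On $f_0$, the map $\mathcal Z_j$ acts as it does in the epoch on $\Omega^2$.

For $f_1$, take $\dot q(a)=-f_1(a)/\mathbb E_\beta[b\mid a]$. The conditional means of $b$ depend only on the active coordinates. Hence $\zeta_b=0$, $\dot x=0$, and

$$\mathcal Z_jf_1(a)=\Big(1-\frac{\mathbb E_\nu[b\mid a]}{\mathbb E_\beta[b\mid a]}\Big)f_1(a).$$

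So $\mathcal Z_j$ respects this orthogonal decomposition. The ratio $\tau^+/\tau$ also depends only on the active coordinates, so the norms on both parts have bounds independent of $n$.

For the first step of an epoch, these bounds are independent of $K$ too. In the other $K$ steps, the payoffs are $O(1/K)$ modulo constants. There both bounds tend uniformly to their value at $q=0$, which is $|1-c/\bar b|<1$. Each epoch is therefore a contraction for large $K$. ∎

**Proof of Theorem 2.** Take $K$ as in Lemma 4, and let $A$ be the game constructed in Section B.3.

*Step 1: modifying the game off the orbit.* Let $V_i$ be the span of the populations $x_i^k$. Its codimension is $|\Omega|^n$, which is even and the same for each player. So there is a game $J$ with $\ker J_i=V_{-i}$. Every game $A+MJ$ has the same periodic orbit.

Stack the players. At time $j$, the linearized equilibrium equations have the form

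$$\dot x=G\ell+H\dot q,\qquad\dot q=(A+MJ)\dot x,$$

where $H$ is positive definite on the tangent space. Skew-symmetry gives $\langle\dot x,H^{-1}(\dot x-G\ell)\rangle=0$. So the system is nonsingular, and re-cloning is smooth in the anchors and in the game. Moreover $\dot x$, and $\dot q$ modulo constants, stay bounded as $M\to\infty$.

At any limit point, $J_i\dot x_{-i}$ is a constant vector. It is orthogonal to $x_i^j$, so it is zero. Every limit point therefore satisfies (8) and

$$\dot x_i\in V_i,\qquad\langle x_i^k-x_i^j,\ \dot q_i-A_i\dot x_{-i}\rangle=0\quad\text{for all }k.\tag{9}$$

This system has at most one solution, because for $\ell=0$ it gives $\langle H\dot q,\dot q\rangle=\langle\dot x,A\dot x\rangle=0$. Hence the Jacobian of each step converges, as $M\to\infty$, to the map defined by (8) and (9).

*Step 2: the limit $\delta\to0$.* Normalize ℓ, $\ell^+$ and $\dot q$ to sum to zero over the main actions. Write $\ell=\delta f$ on the main actions and $y_k=\ell(t_k)$ on the tags. Put $Y=\|f\|+\|y\|+\|\dot q\|$, summed over players.

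By (9), $\dot x=\sum_k\alpha_kx^k$ with $\sum_k\alpha_k=0$. For $k\ne j$, (7) gives $\dot x(t_k)=\delta\alpha_k+o(\delta^2)\|\alpha\|$, while (7) and (8) give $\dot x(t_k)=o(\delta^2)Y$. Thus α, $\dot x$ and $\dot x(t_j)/\delta$ are all $o(\delta)Y$.

The tags contribute $O(\delta)Y$ to each $\zeta_b$. The remaining coefficients in the main rows of (8) converge to those of the untagged loop, since $\varepsilon=O(\delta)$. Solving these rows gives $\dot q=O(\delta)Y$ on the main actions, and so $\zeta_b=O(\delta)Y$.

In the row of $t_j$, the conditional law of $b$ concentrates at $B$, because $L\to\infty$. That row gives

$$y_j+B\dot q(t_j)=o(Y).$$

Together with (7), this improves the tags' contribution to each $\zeta_b$ to $o(\delta)Y$. On the main actions we now obtain

$$\dot q=\delta\,\mathcal L_jf+o(\delta)Y,\qquad f^+=\mathcal Z_jf+o(Y).$$

All the products $\langle x^k,q^l\rangle$ are bounded, so the term involving $A$ in (9) is $O(\|\alpha\|)=o(\delta)Y$. Dividing (9) by δ yields

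$$\dot q(t_k)=-y_j/B-\langle\bar x^k-\bar x^j,\mathcal L_jf\rangle+o(Y).$$

In particular, $Y=O(\|f\|+\|y\|)$.

At time $j$, the payoff of $t_k$ tends to $+\infty$ for $k=j,\dots,j+w$, and to $-\infty$ otherwise. Accordingly $\mathbb E_\nu[b\mid t_k]$ tends to $B$ or to $b_0$. The limiting Jacobian is therefore block triangular:

$$f^+=\mathcal Z_jf,\qquad y_k^+=y_k-a_{k-j}\,y_j+(\text{a linear function of }f).$$

Here $a_l=1$ for $0\le l\le w$, and $a_l=\vartheta:=b_0/B\in(0,1)$ for $w<l<N$.

*Step 3: the spectrum.* Lemma 4 handles the $f$ block. For the $y$ block, use the moving coordinates $u_l=y_{j+l}$. Each step is then the same map:

$$u_l^+=u_{l+1}-a_{l+1}u_0\quad(l\le N-2),\qquad u_{N-1}^+=0 .$$

Its nonzero eigenvalues are roots of $p(z)=\sum_{l=0}^{N-1}a_lz^{N-1-l}$. As in the Eneström–Kakeya argument, multiply by $z-1$:

$$(z-1)p(z)=z^N-(1-\vartheta)z^{N-w-1}-\vartheta .$$

A root with $|z|\ge1$ would satisfy $1=(1-\vartheta)z^{-(w+1)}+\vartheta z^{-N}$, which forces $z^{w+1}=z^N=1$. Since $N$ is odd and $w+1$ is a power of two, this means $z=1$. But $p(1)>0$. So every eigenvalue lies in the open unit disk.

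The limiting Jacobian over one period thus has spectral radius below one. By continuity, the actual Jacobian does too, if we take δ small and then $M$ large. The orbit is therefore attracting in the game $A+MJ$. By the implicit function theorem it persists, and remains attracting, in all nearby games.

Finally, if $\nu=\beta$, then $c=\bar b$. In that case failure of the test requires at least two types, by Theorem 3(a). ∎
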